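# The Dimension of the Optimal Continuous-Time Parameter Estimator

Claude

*Autonomous unpublished manuscript*

Abstract—**The number of states that a smooth recursion needs to compute conditional mean estimates in a linear stochastic system with unknown constant parameters is determined. The prior is any distribution with compact support on identifiable stable systems, and the Kalman filters start in steady state. The optimal output predictor needs exactly $\delta+d$ states, where $\delta$ is the joint McMillan degree of the Kalman predictors and $d$ is the affine dimension of the inverse spectral densities. With one output, the conditional mean of any bounded nonconstant function of the parameters needs the same number. With several outputs, the optimal parameter estimate can save at most as many states as the order of the system. Consequently the optimal parameter estimator is finite dimensional if and only if the Kalman predictor poles lie in a fixed finite set. If they do not, and the observed signal is scalar, an exact estimator must retain the entire past record. Bounds are also obtained for other initial covariances, when the Kalman filters are minimal.**

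## I. Introduction

The estimation of the constant parameters of a linear stochastic system is a nonlinear filtering problem, and its mean square optimal solution is the conditional mean. DeWolf and Wiberg [1] analyzed four recursive estimators in continuous time, and gave the connection with this optimal filter as a principal motive. Their companion paper [2] approximates the filter by a finite set of equations. It is natural to ask when approximation is necessary.

Hanzon and Hazewinkel [3] asked in 1981 whether a machine driven by the observations can produce the best estimate of an unknown linear system, and how large its state must be. Krishnaprasad, Marcus, and Hazewinkel [4] placed the estimation algebra of the problem inside a current algebra and derived a sequence of sufficient statistics. Freezing the parameter maps this algebra onto that of a Kalman filter. It therefore has finite-dimensional realizations, and the argument that excludes exact filters for the cubic sensor [5] does not apply.

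The closest earlier results are those of Arató [6] and Dickinson [7] on Gaussian time series in discrete time. There, sufficient statistics of fixed dimension exist for autoregressions and are lost when the moving average part is unknown. But a sufficient statistic must carry the whole likelihood function, and a point estimate might need far less. Upper bounds come from Magill's bank of Kalman filters [8] and from Morse's sharing of states among estimators [9]. Slock [10] studied the minimal state of fast least squares algorithms. Recursive Bayesian methods for general models, such as [11] and [12], are approximations.

Here, the question of existence is settled for the conditional mean itself, for every compactly supported prior on identifiable stable systems whose Kalman filters start in steady state. The minimal dimension is found exactly for the output predictor, and for parameter estimates when there is one output. For the parameter estimate with several outputs it is found to within the order of the system. The prior need not have a density, and the parameterization need only be continuous.

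Two ideas in the proof are borrowed. Counting dimensions by a Jacobian goes back to Barankin and Katz [13], and variations of the observation path were used to exclude exact filters by Ocone [14]. The use of analyticity to show that a martingale has nonvanishing gain comes from the theory of complete markets [15]. The main step is to show that a recursion for one estimate must store all or nearly all of the filter. For several outputs this is done by replaying pieces of the past record with complex amplitudes.

First the systems are described. Then a simple example is worked and the main theorems are stated, with proofs in the Appendices. The theorems are applied in turn to unknown state noise covariance, to least squares, and to banks of Kalman filters. Finally, exact computation is compared with approximation.

## II. Systems Considered

The observed $m$-vector $v=(y^T\; r^T)^T$ consists of the output $p$-vector $y$ and an input $r$, which may be absent. Let $E=(I_p\;\;0)$, so that $y=Ev$. The state $z$ is an $n$-vector obeying

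$$dz=A(\theta)z\,dt+B(\theta)\,dv+\Sigma(\theta)\,dw_1 \tag{1}$$

$$dy=C(\theta)z\,dt+dw_2 \tag{2}$$

where $w_1$, $w_2$, and $r$ are independent standard Wiener processes, independent of $\theta$ and $z(0)$. The term $B\,dv$ permits linear feedback and correlated noises. An input obtained by filtering $r$ is included by adjoining its generator to $z$.

*Assumption A1)* The prior $\pi$ of $\theta$ has compact support $\Theta\subset\mathbf R^{n_\theta}$, and $A$, $B$, $C$, and $\Sigma$ are continuous on $\Theta$.

*Assumption A2)* The matrices $A$ and $A+BE^TC$ are asymptotically stable for every $\theta\in\Theta$.

Let $P(\theta)$ be the stabilizing solution of $AP+PA^T+\Sigma\Sigma^T=PC^TCP$, which is continuous in $\theta$. The steady state Kalman filter is

$$dx=Fx\,dt+K\,dv,\qquad x(0)=0,\qquad \hat y=Cx \tag{3}$$

where $F=A-PC^TC$ and $K=B+PC^TE$. Its impulse response is $g_\theta(t)=Ce^{Ft}K$, with transfer function $G_\theta(s)$.

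*Assumption A3)* Distinct points of $\Theta$ have distinct $g_\theta$.

*Assumption A4)* Given $\theta$, the state $z(0)$ is Gaussian with mean zero and covariance $P(\theta)$.

Assumption A4) makes (3) the exact filter for known $\theta$, and it is relaxed in Theorem 3. Taking $\Sigma=0$ gives every stable innovations model with a stable predictor.

Let $\pi_t$ be the conditional distribution of $\theta$ given $v$ on $[0,t]$. The quantities to be computed are

$$\bar\varphi_t=\int\varphi(\theta)\,\pi_t(d\theta),\qquad \bar y_t=\int\hat y_t(\theta)\,\pi_t(d\theta) \tag{4}$$

where $\varphi$ is bounded and Borel. The process $\bar y$ is the optimal output predictor. The choice $\varphi(\theta)=\theta$ gives the optimal parameter estimate $\bar\theta$.

A *recursion of dimension $N$* is a Stratonovich equation

$$dZ=V_0(t,Z)\,dt+V(t,Z)\circ dv \tag{5}$$

on a smooth $N$-dimensional manifold, with a deterministic initial state and a solution for all time. The coefficients and their first three derivatives in $Z$ are continuous. The recursion *computes* a process $U$ if, for each $t$, $U_t$ is almost surely a Borel function of $Z_t$. This function may depend on $t$, and time is not counted as a state.

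## III. Minimal Dimension

To introduce the result, let $v=y$ be scalar and $g_\theta(t)=\theta e^{-t}$, with $\theta<1$. Then $\hat y=\theta\xi$, where $d\xi=-\xi\,dt+dy$. Least squares stores the three quantities $\xi$, $\int\xi\,dy$, and $\int\xi^2dt$. By Itô's formula,

$$2\int_0^t\xi^2ds=2\int_0^t\xi\,dy+t-\xi_t^2 .$$

Hence two states suffice, one linear and one quadratic in the data. If instead the pole of $g_\theta$ depends on $\theta$, then each value of the pole calls for its own linear and quadratic statistics.

In general, the two kinds of state are counted as follows. Let $\mathscr X$ be the linear span of the rows of the functions $g_\theta(s+\cdot)$, for $\theta\in\Theta$ and $s\ge0$. Define

$$k_\theta(t)=E^Tg_\theta(t)-\int_0^\infty g_\theta^T(s)g_\theta(s+t)\,ds,\qquad t\ge0. \tag{6}$$

This is the causal half of the kernel of $I-\Phi_\theta^{-1}$, where $\Phi_\theta$ is the spectral density of $dv$. Put

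$$\delta=\dim\mathscr X,\qquad d=\dim\operatorname{span}\{k_\theta-k_{\theta'}:\theta,\theta'\in\Theta\},\qquad N^*=\delta+d. \tag{7}$$

These numbers may be infinite. Let $\mathscr P$ be the set of all poles of all the $G_\theta$, $\theta\in\Theta$.

*Theorem 1:* Assume A1)–A4). Then

a) If $N^*$ is finite, one recursion of dimension $N^*$ computes $\bar y$ and every $\bar\varphi$.

b) Every recursion that computes $\bar y$ has dimension at least $N^*$.

c) If $p=1$ and $\varphi$ is not $\pi$-almost surely constant, every recursion that computes $\bar\varphi$ has dimension at least $N^*$.

d) For any $p$, every recursion that computes $\bar\theta$ has dimension at least $N^*-n$.

e) $N^*$ is finite if and only if $\mathscr P$ is finite.

In particular, some recursion computes $\bar\theta$ if and only if $\mathscr P$ is finite. The proof is given in Appendix A.

*Remark 1:* The number $N^*$ depends on the prior only through its support. By c), with one output, the probability of a single nontrivial hypothesis about $\theta$ needs as many states as the whole posterior distribution.

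*Remark 2:* Part c) is false for $p>1$. Adjoining an independent output with known first-order dynamics raises $\delta$ by one and leaves $\bar\theta$ unchanged.

The next theorem needs no smoothness. Fix $T>0$. A Borel function $Z$ of the observations on $[0,T]$, with values in a Polish space, is called a *summary* for $U$ if, for each $t>T$, $U_t$ is almost surely a Borel function of $Z$ and the increments of $v$ on $[T,t]$. By uniqueness of solutions, the state $Z_T$ of a recursion that computes $U$ is a summary. The definition also admits algorithms with projections, switches, or resets.

*Theorem 2:* Assume A1)–A4), $m=1$, and $\mathscr P$ infinite. Let $Z$ be a summary for $\bar y$, or for $\bar\varphi$ with $\varphi$ not $\pi$-almost surely constant. Then the path of $y$ on $[0,T]$ is almost surely a function of $Z$.

*Theorem 3:* Assume A1)–A3), and that $(F,K,C)$ is minimal for every $\theta\in\Theta$. Let $z(0)$ be conditionally Gaussian with mean zero and any continuous covariance $P_0(\theta)\ge0$. Then b), c), and e) of Theorem 1 hold, and a) holds with dimension at most $N^*+m\delta$.

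Theorems 2 and 3 are proved in Appendix B. Assumptions A1)–A4) are in force in the next four sections.

## IV. Unknown State Noise Covariance

The extended Kalman filter cannot estimate the state noise covariance [1, Section IV]. For one output, no recursion does so optimally unless there are only finitely many candidates.

*Theorem 4:* Let $p=1$, let $A$, $B$, and $C$ be known, and let $\Theta$ be infinite. Then no recursion computes $\bar y$, and none computes $\bar\varphi$ unless $\varphi$ is $\pi$-almost surely constant.

*Proof:* Put $A_c=A+BE^TC=F+KE^TC$, which is known. Then

$$1-G_\theta(s)E^T=\frac{\det(sI-A_c)}{\det(sI-F)}. \tag{8}$$

In lowest terms, the numerator is a monic divisor of a known polynomial. The denominator is monic, of degree at most $n$, with roots in $\mathscr P$. If $\mathscr P$ were finite, there would be finitely many functions (8).

Each function (8) determines $G_\theta$, because

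$$C(sI-F)^{-1}=(1-G_\theta E^T)\,C(sI-A_c)^{-1}$$

and the columns of $K$ that multiply $dr$ are known. By A3), $\Theta$ would be finite. Hence $\mathscr P$ is infinite and Theorem 1 applies. Q.E.D.

*Example:* Consider the first-order system of [1, Section V], with $A=a<0$, $B=0$, $C=1$, and $\Sigma=\theta>0$. The predictor pole is $-(a^2+\theta^2)^{1/2}$. If $\theta$ has $q\ge2$ possible values, then $\delta=q$ and $d=q-1$, and $\bar\theta$ needs exactly $2q-1$ states. If it has infinitely many, Theorem 2 shows that no part of the data can be discarded.

## V. Least Squares

Let $m=1$ and

$$G_\theta(s)=1-a(s)/\chi(s) \tag{9}$$

where $\chi$ is a known monic stable prefilter polynomial of degree $n$. The parameters are the coefficients of the monic stable polynomial $a$ of degree $n$, and $\Theta$ is assumed to have interior points. This is a linear regression.

Here $\delta=n$ and $\Phi_\theta^{-1}=|a|^2/|\chi|^2$. The even polynomial $a(s)a(-s)$ has $n$ free coefficients. Its derivative with respect to $\theta$ is injective, because $a(s)$ and $a(-s)$ are coprime. Hence $d=n$, and the optimal estimator has dimension exactly $2n$. The usual least squares equations carry $2n+n(n+1)/2$ states. The reduction uses the same shift structure as fast least squares [10], and Theorem 1 shows that no nonlinear recursion can reduce it further.

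Now add one input, with $G_\theta=(1-a/\chi\;\;\;b/\chi)$ and $\deg b<n$, and let $\Theta$ again have interior points. Then $\delta=2n$. The products $a(s)a(-s)$, $a(-s)b(s)$, and $b(s)b(-s)$ contribute $n$, $2n$, and $n$ dimensions to $d$. These add, because the products are homogeneous of different degrees in $b$. The optimal estimator therefore has dimension exactly $6n$.

## VI. Banks of Kalman Filters

Let $\Theta$ consist of $q$ models whose predictors have McMillan degree $n$ and pairwise disjoint sets of poles. Then $\delta=qn$. The $k_\theta$ are linearly independent by Lemma 2 of Appendix A, so $d=q-1$. The bank of [8] has $q$ filters and $q-1$ independent weights. It is therefore a minimal realization of $\bar y$ among all recursions (5).

When poles are shared, the bank can be far from minimal. Let $m=1$, and let every predictor have simple poles drawn from one set of $\nu$ points. Then $\delta\le\nu$ and $d\le\nu$, so $2\nu$ states suffice. This holds however many subsets of the poles are used, and even if the numerators range over a continuum.

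## VII. Approximation

The lower bounds concern exact computation. On a finite interval, Theorem 1 a) and the Laguerre expansion [16] give a small approximate filter.

*Theorem 5:* There is a constant $c_1$, depending only on the family of systems, with the following property. For all $T,\epsilon>0$, some recursion of dimension at most $c_1\log(2+T/\epsilon)$ computes a process $\tilde y$ such that the expected value of $\int_0^T|\bar y-\tilde y|^2dt$ is at most $\epsilon$.

*Proof:* As a function of $(1-s)/(1+s)$, the matrix $(s+1)G_\theta(s)$ is analytic and bounded on a disk of radius greater than one, uniformly in $\theta$. Keeping $\nu$ terms of its power series gives a predictor with all poles at $-1$ and $H_2$ error $O(\rho^\nu)$, where $\rho<1$. The construction in Theorem 1 a) needs only stable predictors. It gives the optimal predictor $\tilde y$ of the truncated models with at most $(m+m^2)\nu$ states.

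The spectral densities $\Phi_\theta$ are uniformly bounded. By Girsanov's theorem, the relative entropy on $[0,T]$ of each model with respect to its truncation is $O(T\rho^{2\nu})$. By convexity, the same bound holds for the two mixtures over $\pi$. Their relative entropy is half the expected value in the statement, and the result follows by the choice of $\nu$. Q.E.D.

## Conclusions

Under A1)–A4), the optimal parameter estimator is finite dimensional exactly when the predictor poles lie in a finite set. It is then realized by a fixed linear filter followed by $d$ correlators. This realization is minimal for prediction, and with one output it is minimal for every bounded nonconstant function of the parameters. Outside this case, approximations such as those of [1] and [2] cannot be avoided.

The results count states, and say nothing about the work of evaluating the integrals (4). Unbounded priors and unstable systems have not been treated. For the parameter estimate with several outputs, a gap of at most $n$ states remains, and A4) has not been removed.

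## Appendix A
## Proof of Theorem 1

Standard facts of filtering are taken from [17]. On each finite interval, the law of $v$ given $\theta$ is equivalent to Wiener measure $W$, with logarithmic density

$$L_t(\theta)=\int_0^t\hat y^Tdy-\frac12\int_0^t|\hat y|^2ds. \tag{10}$$

Thus almost sure statements on finite intervals may be read under $W$. The posterior $\pi_t$ is proportional to $e^{L_t}\pi$, and

$$d\bar\varphi=\kappa\,(dy-\bar y\,dt),\qquad \kappa_t=\operatorname{Cov}_{\pi_t}(\varphi,\hat y_t). \tag{11}$$

By compactness, $\|e^{Ft}\|\le c_0e^{-\gamma t}$ on $\Theta$, for some $c_0,\gamma>0$. The proof is divided into six lemmas.

*Lemma 1:* Let $F^TQ+QF=-C^TC$, $D=E^TC-K^TQ$, and $c(\theta)=\frac12\operatorname{tr}(E^TCK)$. Then $k_\theta(t)=De^{Ft}K$ and

$$L_t=S_t+\tfrac12x_t^TQx_t-tc,\qquad S_t=\int_0^t(Dx)^T\circ dv. \tag{12}$$

*Proof:* The formula for $k_\theta$ follows from $Q=\int_0^\infty e^{F^Ts}C^TCe^{Fs}ds$. Also,

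$$\hat y^Tdy=\hat y^T\circ dy-c\,dt,\qquad d(x^TQx)=-|\hat y|^2dt+2(K^TQx)^T\circ dv.$$

Substitution in (10) gives (12). Q.E.D.

The likelihood will be evaluated on deterministic data. A *record* of length $t$ is a continuous path $\zeta:[0,t]\to\mathbf R^m$ with $\zeta(0)=0$, together with a skew-symmetric $m\times m$ matrix $\mathfrak a$. Paths carry the uniform norm. A piecewise smooth path or a Wiener path becomes a record by attaching its area $\mathfrak a=\frac12\int(\zeta\,d\zeta^T-d\zeta\,\zeta^T)$. Small fast loops can produce any area, so the piecewise smooth records are dense. By the support theorem [18], every nonempty open set of records has positive $W$ measure.

In (3), $x-K\zeta$ is continuously differentiable in time and depends linearly and continuously on $\zeta$. Moreover,

$$\int_0^t(DK\zeta)^T\circ d\zeta=\tfrac12\zeta^T(t)DK\zeta(t)+\operatorname{tr}(DK\mathfrak a).$$

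Integration by parts therefore expresses $x$, $S$, $L$, and

$$j(\zeta)=\int_0^te^{F^Ts}D^Td\zeta(s) \tag{13}$$

as continuous polynomials of the record, jointly continuous in $\theta$. The argument $\theta$ is usually suppressed. It follows that $\bar\varphi$ and $\bar y$ are continuous functions of the record.

Write $\omega\eta$ for the record $\omega$ followed by the increments of $\eta$, and $\lambda\zeta$ for $\zeta$ with its path scaled by $\lambda$ and its area by $\lambda^2$. Both operations extend continuously from piecewise smooth records. If $\eta$ has length $\tau$, then

$$x(\omega\eta)=e^{F\tau}x(\omega)+x(\eta),\qquad S(\omega\eta)=S(\omega)+S(\eta)+j^T(\eta)x(\omega). \tag{14}$$

Scaling multiplies $x$ and $j$ by $\lambda$, and $S$ by $\lambda^2$.

*Lemma 2:* For each $\theta$, the rows of the shifts of $k_\theta$ span the same space as the rows of the shifts of $g_\theta$. Distinct points of $\Theta$ have distinct $k_\theta$ and distinct $\Phi_\theta$.

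*Proof:* Put $M=E-G_\theta$ and $M_y=ME^T$. The determinant of $M_y$ is the ratio on the right of (8). By A2), $M_y$ is stable with stable inverse, and $M_y(\infty)=I$.

Since $k_\theta$ depends only on $g_\theta$, the realization may be taken minimal. If $F\xi=\mu\xi$ with $\xi\ne0$, the Lyapunov equation gives $Q\xi=(-\mu I-F^T)^{-1}C^TC\xi$. Therefore

$$D\xi=M^T(-\mu)\,C\xi\ne0$$

because $C\xi\neq0$ and $M(-\mu)$ has full row rank. So $(F,D)$ is observable, and both spans equal the span of the rows of $e^{Ft}K$.

Let $\hat k$ be the Laplace transform of $k_\theta$. The identity $C^TC=(-sI-F^T)Q+Q(sI-F)$ gives, on the imaginary axis,

$$\Phi_\theta^{-1}=M^*M+I-E^TE=I-\hat k-\hat k^*. \tag{15}$$

Either $k_\theta$ or $\Phi_\theta$ thus determines $M^*M$. Uniqueness of the normalized minimum phase spectral factor determines $M_y$, and then $M_y^*M$ determines $M$. Apply A3). Q.E.D.

*Proof of Theorem 1-e):* If $\mathscr P$ is finite, all entries of the $g_\theta$ are combinations of the functions $t^ie^{\mu t}$ with $i<n$ and $\mu\in\mathscr P$. Hence $\delta$ is finite. The rows of $k_\theta$ lie in $\mathscr X$, so $d\le m\delta$. Conversely, every pole is an eigenvalue of $d/dt$ on $\mathscr X$, so $\mathscr P$ has at most $\delta$ points. Q.E.D.

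*Proof of Theorem 1-a):* Since $\mathscr X$ is finite dimensional and shift invariant, a basis can be written as the rows of $e^{F_0t}K_0$, with $F_0$ stable of order $\delta$. Then $g_\theta(t)=C_0(\theta)e^{F_0t}K_0$. Apply Lemma 1 to this realization, obtaining $Q_0(\theta)$ and $D_0(\theta)$. The basis is independent, so the matrices $D_0(\theta)$ have affine dimension $d$. Write $D_0(\theta)=D_*+\sum_{i=1}^d\beta_i(\theta)D_i$. The recursion is

$$d\xi=F_0\xi\,dt+K_0\,dv,\qquad d\sigma_i=(D_i\xi)^T\circ dv,\quad i=1,\dots,d \tag{16}$$

started at zero. By (12), $\pi_t$ is proportional to

$$\exp\left\{\beta^T(\theta)\sigma_t+\tfrac12\xi_t^TQ_0(\theta)\xi_t-tc(\theta)\right\}\pi(d\theta). \tag{17}$$

Also $\hat y=C_0(\theta)\xi$. This gives (4). Q.E.D.

For the lower bounds, fix $T>0$. Call a functional $\int_0^Th\,d\omega$ *analytic* if the row function $h$ is entire. For a linear combination $k$ of the $k_\theta$, let $S^k$ be the same combination of the $S_T(\theta)$.

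*Lemma 3:* Let the vector $X(\omega)$ consist of $n_1$ linearly independent analytic functionals and $n_2$ statistics $S^{k_i}+R_i$. Assume the $k_i$ are linearly independent, and each $R_i$ is a polynomial in analytic functionals. If $X$ is almost surely a Borel function of the state $Z_T$ of a recursion of dimension $N$, then $N\ge n_1+n_2$.

*Proof:* Perturb $d\omega$ by $u(s)\,ds$. The $L_2$ gradient of $S^k$ with respect to $u$ is

$$s\mapsto\int_0^T\tilde k(s-\tau)\,d\omega(\tau)$$

where $\tilde k(s)=k(s)$ for $s>0$ and $\tilde k(s)=k^T(-s)$ for $s<0$. The gradients of the analytic functionals and of the $R_i$ are entire.

In these gradients, first replace $d\omega$ by unit impulses in the $m$ coordinate directions $e_l$, at distinct times $t_l\in(0,T)$. Suppose a linear combination of the $n_1+n_2$ gradients vanishes, and let $k$ be the corresponding combination of the $k_i$. Then $\sum_l\tilde k(s-t_l)e_l$ agrees almost everywhere on $[0,T]$ with an entire function. Near $t_l$ all the other terms are analytic, so the entire functions $k(s)e_l$ and $k^T(-s)e_l$ coincide. The first is an exponential polynomial with exponents in the open left half plane, and the second has exponents in the open right half plane. Both must vanish. Hence $k=0$, and then all coefficients of the combination are zero.

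Linear independence persists when the impulses are replaced by narrow smooth pulses. So there are smooth directions $u_1,\dots,u_{n_1+n_2}$ in which the Jacobian determinant of $X$ is nonzero at one smooth path. This determinant is a polynomial in finitely many continuous linear functionals of $\omega$. These form a Gaussian vector, and the polynomial does not vanish identically on its support. Therefore the determinant is nonzero almost surely.

Let $\omega_\lambda=\omega+\sum_i\lambda_i\int u_i$, and let $Z(\lambda)$ be the state at time $T$ when (5) is driven by $\omega_\lambda$. Solutions of (5) depend continuously differentiably on parameters up to the explosion time [19, Sections 4.7 and 4.8]. Thus, for almost every $\omega$, $Z(\cdot)$ is continuously differentiable near zero. By the Cameron–Martin and Fubini theorems, for almost every $\omega$, $X(\omega_\lambda)$ is a function of $Z(\lambda)$ outside a null set of $\lambda$. By the inverse function theorem, $X(\omega_\lambda)$ is injective near zero. Hence $Z(\cdot)$ is injective on a subset of full measure of a neighborhood of zero.

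Choose a point of this neighborhood where the rank of $Z(\cdot)$ is greatest. By the rank theorem, in suitable local coordinates $Z(\cdot)$ depends on at most $N$ of its $n_1+n_2$ variables. If $N<n_1+n_2$, Fubini's theorem contradicts the injectivity. Q.E.D.

Call two records $\omega,\omega'$ of equal length *equivalent* for $U$ if $U(\omega\eta)=U(\omega'\eta)$ for every record $\eta$. Here $U$ is $\bar y$ or $\bar\varphi$.

Let $Z$ be a summary for $U$. Under $W$, draw $\omega$ and $\omega'$ conditionally independently given $Z$, and let $\eta$ be an independent Wiener path. Both $\omega\eta$ and $\omega'\eta$ are Wiener paths. So $U$ agrees on them almost surely at rational times after $T$, and by continuity at all times after $T$. By Fubini's theorem and full support, almost every pair $(\omega,\omega')$ is equivalent.

A statistic that agrees almost surely on $\omega$ and $\omega'$ has a degenerate conditional law given $Z$, and so is a function of $Z$. It remains to find what equivalent records have in common.

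*Lemma 4:* If $\omega$ and $\omega'$ have length $T$ and are equivalent for $\bar y$, then

$$S(\om, \cdot)-S(\omega',\cdot)\ \text{ is constant on }\Theta \tag{18}$$

where $\om=\omega$, and

$$\int_0^Th(T-s)\,d(\omega-\omega')(s)=0\qquad\text{for all }h\in\mathscr X. \tag{19}$$

*Proof:* Let $\mathbf P_\theta^\omega$ be the law of the future increments when the parameter is $\theta$ and the filter (3) starts at $x(\omega)$. Let $\mathbf P^\omega$ be the mixture of these laws over the posterior $\pi^\omega$. The density process of $\mathbf P^\omega$ with respect to $W$ is the stochastic exponential of $\int\bar y^Tdy$. Equivalence gives $\mathbf P^\omega=\mathbf P^{\omega'}$.

By A2) and the ergodic theorem, the sample covariances of the increments over intervals with rational lengths and lags converge $\mathbf P_\theta^\omega$-almost surely. Their limits do not depend on $\omega$ and are continuous in $\theta$. They determine $\Phi_\theta$, and hence $\theta$ by Lemma 2. So there is a Borel function $\vartheta$ of the future with $\vartheta=\theta$ almost surely under every $\mathbf P_\theta^\omega$.

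The law of $\vartheta$ under $\mathbf P^\omega$ is $\pi^\omega$, so $\pi^\omega=\pi^{\omega'}$. Conditioning on $\vartheta$ gives $\mathbf P_\theta^\omega=\mathbf P_\theta^{\omega'}$ for $\pi$-almost every $\theta$. The first equality says that $L(\omega)-L(\omega')$ is constant. The second forces the drifts to agree, so that

$$Ce^{F\tau}[x(\omega)-x(\omega')]=0,\qquad\tau\ge0.$$

Both statements extend to all of $\Theta$ by continuity. The second is (19). Since $x^TQx=\int_0^\infty|Ce^{F\tau}x|^2d\tau$, it also makes the middle terms of (12) agree, and (18) follows. Q.E.D.

*Proof of Theorem 1-b):* By Lemma 4, $Z_T$ determines the functionals in (19) and the statistics $S^k$ with $k=k_\theta-k_{\theta'}$. Apply Lemma 3 with any finite $n_1\le\delta$ and $n_2\le d$. Q.E.D.

*Lemma 5:* Let $p=1$, and let the real function $\varphi$ be not $\pi$-almost surely constant. For all but countably many $t$, $\kappa_t\ne0$ almost surely.

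*Proof:* Up to a positive factor, $\kappa_t$ equals

$$H_t=\iint[\varphi(\theta)-\varphi(\theta')][\hat y_t(\theta)-\hat y_t(\theta')]\,e^{L_t(\theta)+L_t(\theta')}\,\pi(d\theta)\pi(d\theta') \tag{20}$$

which is continuous on records of length $t$.

Suppose $H_t$ vanishes identically for uncountably many $t$. For a fixed polynomial path and a fixed matrix $\mathfrak a$, (20) is analytic in $t$, so it vanishes for all $t$. Polynomial paths are dense, so every $H_t$ vanishes identically. By (11), $\bar\varphi$ is constant. But $\theta=\vartheta$ is a function of the observations, and martingale convergence gives $\bar\varphi_t\to\varphi(\theta)$. This is a contradiction.

For any other $t$, full support gives $W\{H_t=0\}<1$. For a smooth path $\zeta$, the function $\lambda\mapsto H_t(\omega+\lambda\zeta)$ is entire. It vanishes either identically or on a countable set. By the Cameron–Martin and Fubini theorems, the event $\{H_t=0\}$ differs by a null set from the event that this function vanishes identically. The latter is invariant under translation along $\zeta$.

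An event that is invariant, up to null sets, under a dense subspace of Cameron–Martin translations has probability zero or one [20, Section 2.5]. Hence $W\{H_t=0\}=0$. Q.E.D.

*Proof of Theorem 1-c):* Take a nonconstant component of $\varphi$ if it is a vector. Let $Z$ be a summary for $\bar\varphi$, and draw $\omega,\omega',\eta$ as above. For almost every pair $(\omega,\omega')$, the processes $\bar\varphi(\omega\eta)$ and $\bar\varphi(\omega'\eta)$ are the same semimartingale in the filtration of $\eta$. Equating their martingale parts and their drifts in (11) gives

$$\kappa(\omega\eta)=\kappa(\omega'\eta),\qquad \kappa(\omega\eta)\,\bar y(\omega\eta)=\kappa(\omega'\eta)\,\bar y(\omega'\eta)$$

at almost every time. By Lemma 5, $\kappa$ can be canceled. By continuity and full support, $\omega$ and $\omega'$ are equivalent for $\bar y$. The proof of b) now applies. Q.E.D.

For several outputs $\kappa$ cannot in general be canceled, and a different argument is needed.

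*Lemma 6:* If $\omega$ and $\omega'$ are equivalent for $\bar\theta$, then (18) holds.

*Proof:* Suppose $\alpha=S(\omega')-S(\omega)$ is not constant on $\Theta$. Let $\mathscr S\subset C(\Theta)$ be the real linear span of the functions $S(\zeta)$, over all records of all lengths. Then $\alpha\in\mathscr S$. The quadratic form $S$ determines its kernel $k_\theta$, so $\mathscr S$ separates the points of $\Theta$ by Lemma 2.

By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set [21, Theorem 1.20]. Apply this to $f\mapsto\max_\Theta f$ on the closure of $\mathscr S$. Evaluation at any maximizer is a subgradient, so at a point of differentiability the maximizer is unique. Hence there are arbitrarily small $f$ for which $f+\alpha$ and $f-\alpha$ have unique maximizers $\theta_+$ and $\theta_-$. These are distinct once $4\|f\|<\max\alpha-\min\alpha$.

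Choose disjoint closed balls $\mathscr B_\pm$ centered at $\theta_\pm$. After a small change in $f$, it may be assumed that $f\in\mathscr S$ and that all maximizers of $f\pm\alpha$ lie in the interior of $\mathscr B_\pm$.

For a continuous function $\psi$ on $\Theta$, write

$$\langle\psi\rangle=\int\theta e^{\psi}d\pi\Big/\int e^{\psi}d\pi.$$

If $\psi$ is real and $\psi_1$ is complex with $\|\psi_1\|\le1/4$, then $\langle\psi+\psi_1\rangle$ is defined and

$$|\langle\psi+\psi_1\rangle-\langle\psi\rangle|\le c_2\|\psi_1\| \tag{21}$$

where $c_2$ depends only on $\Theta$.

Let $\ell$ be a large integer and $i$ an integer with $|i|\le\ell^2$. There are fixed records $\zeta_1,\dots,\zeta_b$, including $\omega$ and $\omega'$, such that

$$\ell^2f+i\alpha-S(\omega)=\sum_{l=1}^b\rho_lS(\zeta_l)$$

with real coefficients $\rho_l=O(\ell^2)$, uniformly in $i$. Let $0_\ell$ be the zero record of length $\ell$, and form the continuation

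$$\eta=0_\ell\,(\lambda_1\zeta_1)\,0_\ell\cdots(\lambda_b\zeta_b)\,0_\ell. \tag{22}$$

The length $t$ of $\omega\eta$ is $O(\ell)$ and does not depend on $i$ or $\lambda$. By (12) and (14), $L(\omega\eta)$ and $L(\omega'\eta)$ are polynomials in $\lambda$. For real $\lambda$, equivalence gives

$$\int\theta e^{L(\omega\eta)}d\pi\int e^{L(\omega'\eta)}d\pi=\int\theta e^{L(\omega'\eta)}d\pi\int e^{L(\omega\eta)}d\pi. \tag{23}$$

Both sides are entire in $\lambda$, so (23) holds for complex $\lambda$. Choose $\lambda_l^2=\rho_l$, so that $|\lambda_l|=O(\ell)$.

In (12) and (14), every cross term between two blocks, and the final state as well, contains a factor $e^{F\ell}$ from a silent interval. Therefore, uniformly in $\theta$ and $i$,

$$L(\omega\eta)=\ell^2f+i\alpha-tc+O(\ell^2e^{-\gamma\ell})$$

$$L(\omega'\eta)=\ell^2f+(i+1)\alpha-tc+O(\ell^2e^{-\gamma\ell}).$$

By (21) and (23), the vector $\langle\ell^2f+i\alpha-tc\rangle$ changes by $O(\ell^2e^{-\gamma\ell})$ when $i$ is increased by one. Summing from $i=-\ell^2$ to $\ell^2-1$ gives

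$$\langle\ell^2(f+\alpha)-tc\rangle-\langle\ell^2(f-\alpha)-tc\rangle=O(\ell^4e^{-\gamma\ell}). \tag{24}$$

But $t=o(\ell^2)$, and $\pi$ charges every nonempty open subset of $\Theta$. So the two normalized measures in (24) concentrate near the maximizers of $f+\alpha$ and $f-\alpha$. Their means approach the disjoint closed balls $\mathscr B_+$ and $\mathscr B_-$. This contradicts (24). Q.E.D.

*Proof of Theorem 1-d):* If $\omega$ and $\omega'$ are equivalent for $\bar\theta$, so are $\omega\eta$ and $\omega'\eta$ for every $\eta$. Apply Lemma 6 to both pairs. By (14), $j^T(\eta)[x(\omega)-x(\omega')]$ does not depend on $\theta$. Since $\eta$ is arbitrary, (13) shows that

$$De^{Fs}[x(\omega)-x(\omega')]=\int_0^Tk_\theta(s+T-\tau)\,d(\omega-\omega')(\tau)$$

does not depend on $\theta$, for any $s\ge0$.

Thus (18) holds, and (19) holds for $h$ in the span $\mathscr X_1$ of the rows of the shifts of the differences $k_\theta-k_{\theta'}$. By Lemma 2, $\mathscr X$ is the sum of $\mathscr X_1$ and the space belonging to any one model, which has dimension at most $n$. Lemma 3 gives $N\ge\dim\mathscr X_1+d\ge N^*-n$. Q.E.D.

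## Appendix B
## Proofs of Theorems 2 and 3

*Proof of Theorem 2:* Draw $\omega$ and $\omega'$ conditionally independently given $Z$. The proofs of Theorem 1-b) and c) establish (19) almost surely before any smoothness is used. Since $m=1$, the real and imaginary parts of $e^{\mu t}$ belong to $\mathscr X$ for every $\mu\in\mathscr P$. So the entire function

$$\mu\mapsto\int_0^Te^{\mu(T-s)}\,d(\omega-\omega')(s)$$

vanishes on the bounded infinite set $\mathscr P$, and therefore vanishes identically. Uniqueness of the Fourier transform gives $\omega=\omega'$. Hence $\omega$ is a function of $Z$. Q.E.D.

*Proof of Theorem 3:* Let $P_t$ solve the Riccati differential equation from $P_0$. It exists for all time and tends to $P$. It is analytic in $t$, locally uniformly in $\theta$. Put

$$\Gamma_t=e^{-Ft}(P_t-P)e^{-F^Tt},\qquad J_t=\int_0^te^{F^Ts}C^T(dy-Cx\,ds)=j_t+e^{F^Tt}Qx_t.$$

The last equality follows by differentiating $e^{F^Tt}Qx_t$. The Riccati equation becomes $\dot\Gamma=-\Gamma e^{F^Tt}C^TCe^{Ft}\Gamma$. Itô's formula then shows that the exact filter and log likelihood are

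$$\tilde x_t=x_t+e^{Ft}\Gamma_tJ_t=[I+(P_t-P)Q]x_t+e^{Ft}\Gamma_tj_t \tag{25}$$

$$\tilde L_t=L_t+\tfrac12J_t^T\Gamma_tJ_t-\tfrac12\int_0^t\operatorname{tr}\,C(P_s-P)C^Tds. \tag{26}$$

These are the partitioning formulas of Lainiotis [22]. In (4), $\hat y$ now means $C\tilde x$.

Suppose $N^*$ is finite. By minimality, each $x(\theta)$ is a linear function of $\xi$ in (16), and each $F(\theta)$ is annihilated by the minimal polynomial of $F_0$. The entries of all the matrices $e^{F^Ts}$ therefore lie in one space of scalar functions of dimension at most $\delta$. Adjoin to (16) the integrals of a basis of this space against the $m$ components of $dv$. These at most $m\delta$ states determine every $j_t(\theta)$, and hence (25) and (26). This proves the upper bound.

For the lower bound, (25) and (26) are continuous polynomials of the record, with coefficients analytic in $t$. The ergodic limits that define $\vartheta$ do not depend on the initial covariance. So Lemma 5, the cancellation of $\kappa$, and the first two paragraphs of the proof of Lemma 4 are unchanged. They show that, for almost every conditionally independent pair, $\tilde L(\omega)-\tilde L(\omega')$ is constant on $\Theta$ and the future drifts agree for each $\theta$.

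The difference $\Delta$ of the two filters then obeys $\dot\Delta=(A-P_tC^TC)\Delta$ and $C\Delta=0$. Hence $\dot\Delta=F\Delta$, and observability gives $\Delta=0$. Thus $Z_T$ determines every $\tilde x_T(\theta)$ and every difference $\tilde L_T(\theta)-\tilde L_T(\theta')$.

Given finite $n_1\le\delta$ and $n_2\le d$, choose finitely many models for which the numbers in (7) are at least $n_1$ and $n_2$. Take $T$ so large that $I+(P_T-P)Q$ is invertible for each of them. By (25), the components of $\tilde x_T$ are analytic functionals with kernel

$$[I+(P_T-P)Q]e^{F(T-s)}K+e^{FT}\Gamma_Te^{F^Ts}D^T.$$

As functions of $s$, the two terms have exponents in opposite half planes. The rows of the first terms alone span at least $n_1$ dimensions, so $n_1$ of these functionals are linearly independent. By (12) and (26), each difference of log likelihoods is $S^{k_\theta-k_{\theta'}}$ plus a polynomial in analytic functionals. Lemma 3 gives $N\ge n_1+n_2$.

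Finally, part e) does not involve the initial covariance. Q.E.D.
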